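\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Optimal Placement of Point Actuators and Point Sensors on a Heated/Cooled Rod or Ring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an insulated rod or a ring that is heated/cooled at $m$ points by a Linear Quadratic Regulator with an $L^2$ state cost. We ask where the points should be and how a given total actuator strength should be shared among them. On the rod, for a spatially uniform disturbance, we prove that equal actuators at the midpoints of $m$ equal subintervals are the unique global optimum, for every $m$ and every strength. On the ring we allow any stationary disturbance with a nonincreasing spatial spectrum. Equal and equally spaced actuators are again the unique optimum, up to rotation, if the mean spacing is small compared with either the wavelengths that carry most of the disturbance or the length scale set by the actuator strength. The second case includes white noise. By duality it also identifies the point sensors that minimize the mean square error of the Kalman filter in that regime.
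\end{abstract}

\section{Introduction}

A Linear Quadratic Gaussian (LQG) compensator is optimal only for the hardware that it is given. Its feedback gain comes from a Linear Quadratic Regulator (LQR) and its state estimate from a Kalman filter, and the two Riccati equations depend on where the actuators and sensors are. Krener \cite{Kr21} formulated both equations for a rod with point actuators and point sensors. His examples compare actuation at one end, at both ends, and at both ends and the midpoint. They lead to the question studied here: among all arrangements of $m$ devices, which is best?

The general placement problem goes back to Bensoussan \cite{Be72}. For the underlying Riccati theory see the books \cite{CZ95,LT00}. Omatu and Seinfeld \cite{OS83} derived optimality conditions, and Morris \cite{Mo11} proved that optimal locations exist and can be approximated. Algorithms are given in \cite{DMK13,KKS18,AW26}. The cost is not convex in the locations, and uniqueness has usually been left open. Cheung \cite{Ch25} obtains it after adding a penalty term. Privat, Tr\'elat and Zuazua \cite{PTZ15} prove uniqueness of the best observation region for a randomized observability constant. Belabbas \cite{Be16} and Tr\'elat and Zuazua \cite{TZ26} characterize optimal devices for finite dimensional systems whose input or output matrix can be chosen freely.

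Equal spacing is the natural guess, and it is known to be optimal in several static problems. These include pair energies on a circle \cite{CK07}, periodic quadrature \cite{Zh81}, and estimating the total heat from many samples taken at one instant \cite{FS23}. A Riccati cost couples all the devices at once. We know of no earlier proof of global optimality for such a cost with an arbitrary number of point devices.

We choose the unit of length so that the mean spacing is one, and we let $w$ be the mean strength of the devices in these units. The \emph{regular design} has equal strengths at the points $\frac12,\frac32,\ldots,m-\frac12$. We compare it with all choices of $m$ locations and $m$ strengths that have the same total.
\begin{itemize}
\item On the rod, for a uniform initial temperature error, the regular design is the unique minimizer of the LQR cost for all $m$ and all $w$ (Theorem \ref{rod}). This solves the actuator placement problem for the LQG model of \cite{Kr21} with its spatially uniform driving noise (Corollary \ref{lqg}).
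\item On the ring, for a stationary random initial error with a nonincreasing spectrum, the regular design is the unique minimizer up to rotation in two cases (Theorem \ref{ring}). In the first, $w$ is below an absolute constant. For a given ring and a given type of device this holds for all large $m$, because $w$ is proportional to $m^{-3}$. In the second, $w$ is arbitrary and nearly all the variance lies in wavelengths much longer than the spacing.
\item On a ring driven by space-time white noise, and for $w$ below the same constant, regular sensors uniquely minimize the steady state error of the Kalman filter (Corollary \ref{kf}).
\end{itemize}
We do not compute the absolute constant, and we do not settle the case of white noise with large $w$.

Our approach is to bound the cost of one Fourier mode by a scalar problem that is solved by Szeg\H{o}'s theorem. Similar logarithmic integrals are familiar from performance limits in tracking \cite{CHC03}. The bound is exact for the regular design. At each frequency it depends on the locations only through the compliance of a beam on an elastic foundation that is pinned at the actuators. (For compliance location problems of second order see \cite{BSV06}.) The compliance of a clamped span is not convex in its length. The key fact is that it becomes convex after integration against the frequency weight produced by the optimal regulator. On the ring, short waves may profit from irregular spacing, and we show that they profit less than the long waves lose.

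Section 2 solves the LQR problem for a fixed design and Section 3 derives the frequency domain bound. Section 4 treats the rod and Section 5 contains an example. Sections 6, 7 and 8 treat the ring. The Kalman filter is in Section 9, an LQG example is in Section 10, and Section 11 concludes.

\section{LQR for a Rod or Ring with Point Actuators}

The body is either the rod $[0,m]$ with Neumann boundary conditions or the ring $\mathbb R/m\mathbb Z$. The dynamics and the criterion are
\begin{gather}
z_t=z_{xx}+\sum_{j=1}^m\sqrt{w_j}\,u_j(t)\,\delta(x-\xi_j),\qquad z(\cdot,0)=f,\label{dyn}\\
\int_0^\infty \|z(\cdot,t)\|^2+|u(t)|^2\,dt .\label{crit}
\end{gather}
Unmarked norms are $L^2$ norms. Functions may be complex and inner products are linear in the second argument. We fix $w>0$. A \emph{design} is a measure
\[
\mu=\sum_{j=1}^m w_j\delta_{\xi_j},\qquad \xi_1\le\cdots\le\xi_m,\quad w_j\ge0,\quad \sum_j w_j=mw .
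\]
The regular design $\mu^*$ has $\xi_j=j-\frac12$ and $w_j=w$. A star marks quantities that belong to it. A body of length $\Lambda$, with input coefficients $\beta_j$ and control cost $\sum r_ju_j^2$, is brought to this form by rescaling $x$, $t$ and $u$. Its strengths are then $w_j=(\Lambda/m)^3\beta_j^2/r_j$.

Let $L=-d^2/dx^2$ with the given boundary conditions. Let $S$ be the positive self adjoint operator with domain $\dom L$ and
\[
\|Sv\|^2=\|Lv\|^2+\int|v|^2\,d\mu .
\]
It has compact resolvent and no kernel. For $v\in\dom L$ the spectral theorem gives
\[
\langle v,(S-L)v\rangle=\frac2\pi\int_0^\infty\omega^2\big\langle v,[(L^2+\omega^2)^{-1}-(S^2+\omega^2)^{-1}]v\big\rangle\,d\omega .
\]
The integrand lies between $0$ and $\|v\|^2$. We use $(L^2+\omega^2)^{-1}v$ as a trial function in the variational formula for $\langle v,(S^2+\omega^2)^{-1}v\rangle$. This shows that the integrand is also at most
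\[
\omega^2\int|(L^2+\omega^2)^{-1}v|^2d\mu=O(\omega^{-3/2})\|v\|^2 .
\]
So $S-L$ is bounded, and the self adjoint operator
\begin{equation}
P=(L+S)^{-1}\label{P}
\end{equation}
maps $L^2$ onto $\dom L$. We substitute $SP=I-LP$ into $\langle SPf,SPf_1\rangle$ and obtain
\begin{equation}
\langle f,f_1\rangle-\langle LPf,f_1\rangle-\langle f,LPf_1\rangle=\int\overline{Pf}\,Pf_1\,d\mu .\label{ric}
\end{equation}
This is the weak form of the Riccati PDE of \cite{Kr21}. For symmetric matrices (\ref{P}) is an elementary identity, and we claim no novelty for it. We use it in place of the series in \cite{Kr21}, which is diagonal in the cosine basis. If $P$ were diagonal, then by (\ref{ric}) all the nonconstant cosine coefficients of $\mu$ would vanish, and that is impossible for point actuators.

We now complete the square as in \cite{Kr21}. By (\ref{ric}), every solution of (\ref{dyn}) satisfies
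\begin{equation}
\frac d{dt}\langle z,Pz\rangle+\|z\|^2+|u|^2=\sum_j\big|u_j+\sqrt{w_j}\,(Pz)(\xi_j)\big|^2 .\label{square}
\end{equation}
If the cost is finite then $\|z\|\to0$ along a sequence of times, so the cost is at least $\langle f,Pf\rangle$. Put $p=e^{-tS}Pf$ and $z=(L+S)p$. Then $z_t+Lz=(L^2-S^2)p=-\mu p$ weakly. Thus $z$ solves (\ref{dyn}) with $u_j=-\sqrt{w_j}(Pz)(\xi_j)$, and it decays exponentially. Hence this feedback is optimal and the optimal cost is $\langle f,Pf\rangle$.

We also need a dual formula. For $p\in L^2(0,\infty;\dom L)\cap H^1(0,\infty;L^2)$ define
\[
E(p)=\int_0^\infty\!\!\int|p_t|^2+|p_{xx}|^2\,dx\,dt+\int|p_x(x,0)|^2dx .
\]
Expanding the square on the right shows that
\[
E(p)+\sum_j w_j\|p(\xi_j,\cdot)\|^2=\int_0^\infty\|p_t+Sp\|^2dt+\|(L+S)^{1/2}p(\cdot,0)\|^2 .
\]
Therefore
\begin{equation}
\langle f,Pf\rangle=\max_p\Big\{2\re\langle f,p(\cdot,0)\rangle-E(p)-\sum_jw_j\|p(\xi_j,\cdot)\|^2\Big\},\label{dual}
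\end{equation}
and the unique maximizer is $e^{-tS}Pf$.

\section{A Frequency Domain Bound for the Cost}

Let $e_k(x)=e^{ikx}$, where $k=0$ on the rod and $k\in(2\pi/m)\mathbb Z$ on the ring. The cost of this mode per unit length is
\[
J_k(\mu)=\frac1m\langle e_k,Pe_k\rangle .
\]
For real $\omega\ne0$ put $\Omega=\omega^2+k^4$ and $\|v\|_\omega^2=\int\omega^2|v|^2+|v''|^2\,dx$. With $v$ and $\phi$ ranging over $\dom L$, define
\begin{align}
K(\omega)&=\frac1m\min\big\{\|v\|_\omega^2:\ v(\xi_j)=e_k(\xi_j)\text{ for all }j\big\},\nonumber\\
B_k(\omega)&=\frac1m\max\big\{2\re\langle e_k,\phi\rangle-\|\phi\|_\omega^2:\ \phi(\xi_j)=0\text{ for all }j\big\}.\label{B}
\end{align}
The second quantity is the compliance of the pinned beam under the load $e_k$. Neither depends on the strengths. The substitution $v=e_k-\Omega\phi$ gives $K=\Omega-\Omega^2B_k$. Let
\[
\Psi=\Omega\Big(\frac1K+\frac1w\Big)\ \ge\ 1+\frac{\omega^2}w .
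\]
For a fixed design, $B_k$ is bounded and $K$ is at least a positive multiple of $\min(\omega^2,1)$. So the integrals of $\log\Psi$ below converge.

Let $u$ be the optimal control for $f=e_k$, and let hats denote Laplace transforms. Put
\[
\nu=\sum_j\sqrt{w_j}\,\hat u_j\delta_{\xi_j},\qquad U=\frac1m\int\bar e_k\,d\nu .
\]
Then $U$ belongs to the Hardy space of the right half plane. On the imaginary axis $\hat z=(i\omega+L)^{-1}(e_k+\nu)$, so
\[
\|\hat z\|^2=\frac{m(1+2\re U)}\Omega+\langle\nu,(\omega^2+L^2)^{-1}\nu\rangle .
\]
The last term is the square of the norm dual to $\|\cdot\|_\omega$. We test $\nu$ against the minimizer in $K$, and we apply the Cauchy-Schwarz inequality to the sum that defines $U$. This gives
\begin{equation}
\langle\nu,(\omega^2+L^2)^{-1}\nu\rangle\ge\frac{m|U|^2}K,\qquad|\hat u|^2\ge\frac{m|U|^2}w .\label{CS}
\end{equation}
By Plancherel's theorem, with $\lambda=k^2$,
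\begin{equation}
J_k(\mu)\ge\frac1{2\pi}\int_{-\infty}^\infty\frac{1+2\re U+\Psi|U|^2}{\omega^2+\lambda^2}\,d\omega .\label{scalar}
\end{equation}

For $\lambda>0$ let $d\varpi=\lambda\,d\omega/(\pi(\omega^2+\lambda^2))$ be the Poisson probability measure and let $I=\int\log\Psi\,d\varpi$. A Hardy function satisfies $U(\lambda)=\int U\,d\varpi$ and $\log|U(\lambda)|\le\int\log|U|\,d\varpi$, see \cite{Ga07}. So Jensen's inequality gives $\int\Psi|U|^2d\varpi\ge e^I|U(\lambda)|^2$. We minimize over the number $U(\lambda)$ and find
\begin{equation}
J_k(\mu)\ge\frac{1-e^{-I}}{2\lambda}\quad(k\ne0),\qquad J_0(\mu)\ge\frac1\pi\int_0^\infty\frac{\log\Psi}{\omega^2}\,d\omega .\label{szego}
\end{equation}
To get the second inequality, note that the numerator in (\ref{scalar}) is nonnegative. We may therefore insert any $\lambda>0$ in the denominator, keeping $\Psi$ fixed, and then let $\lambda\to0$.

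For the regular design these bounds are attained. Take controls $u_j(t)=e_k(\xi_j)u(t)$. Then $\nu$ is a multiple of
\[
\sum_je_k(\xi_j)\delta_{\xi_j}=\sum_{n\in\mathbb Z}(-1)^ne_{k+2\pi n}.
\]
A multiple of $(\omega^2+L^2)^{-1}\nu$ interpolates $e_k$ at the actuators, so it is the minimizer in $K$. Both inequalities in (\ref{CS}) are therefore equalities, and
\[
\frac1{K^*}=\Gamma_k(\omega):=\sum_{n\in\mathbb Z}\frac1{\omega^2+(k+2\pi n)^4}.
\]
Let $\Phi$ be the outer function that has $|\Phi|^2=\Psi^*$ on the imaginary axis and is positive on the positive real axis. Its reciprocal is in the Hardy space. If $k\neq0$, the choice $U=-e^{-I^*/2}/\Phi$ gives equality in (\ref{szego}). If $k=0$, take $U=-1/\Phi$. With $\lambda>0$ inserted, the right side of (\ref{scalar}) equals $(1-e^{-I^*/2})/\lambda$, which tends to the required limit. This control does have finite cost. Indeed the transform $(1+U(\zeta))/\zeta$ of the mean temperature is in the Smirnov class and has square integrable boundary values.

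Now we compare the two designs. The function $K\mapsto wK/(w+K)$ is concave, so
\[
1-\frac{\Psi^*}\Psi\ \ge\ \frac{w(K^*-K)}{K^*(w+K^*)}\ =\ \Omega A_kX_k\,(B_k-B_k^*),
\]
where
\[
X_k=\Omega\Gamma_k,\qquad A_k=\frac{w\Gamma_k}{1+w\Gamma_k}.
\]
If $k\ne0$, we combine this with (\ref{szego}) and Jensen's inequality $e^{I^*-I}\le\int(\Psi^*/\Psi)\,d\varpi$. If $k=0$, we use $\log(\Psi/\Psi^*)\ge1-\Psi^*/\Psi$. Write $I_k$ for $I^*$ when $k\ne0$ and put $I_0=0$. The result is (\ref{compare}) below.

Finally suppose that the locations are regular and that $J_0(\mu)=J_0^*$. Then both inequalities in (\ref{CS}) are equalities for almost every $\omega$. The first makes $\nu$ a multiple of $\sum\delta_{\xi_j}$ and the second makes it a multiple of $\mu$. Since the cost is finite, $U\not\equiv0$, so the strengths are equal. We have proved the following.

\begin{lemma}\label{freq}
Every design satisfies
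\begin{equation}
J_k(\mu)-J_k^*\ \ge\ \frac{e^{-I_k}}\pi\int_0^\infty A_kX_k\,(B_k-B_k^*)\,d\omega .\label{compare}
\end{equation}
If the locations are regular then $J_k(\mu)\ge J_k^*$ for every $k$, and $J_0(\mu)>J_0^*$ unless the strengths are equal.
\end{lemma}

\section{Optimal Actuators on the Rod}

We first study one span of length $s$ that is clamped at both ends. Its compliance is
\[
b(s,\omega)=\max\Big\{2\re\int_0^s\psi\,dx-\|\psi\|_\omega^2:\ \psi\in H_0^2(0,s)\Big\}.
\]
Let $\mathcal G$ be the $s$-periodic Green's function of $\omega^2+d^4/dx^4$. It is even, so the maximizer is $\psi_s=\omega^{-2}(1-\mathcal G/\mathcal G(0))$, which is symmetric about $s/2$. With $X=X_0$ we get
\[
b(s,\omega)=\frac s{\omega^2}\Big(1-\frac1{X(s^2\omega)}\Big).
\]
In particular $B_0^*=b(1,\omega)$. The classical formula for $\sum_n(n^4+c^4)^{-1}$ gives
\[
X(\omega)=\frac a{2R(a)},\qquad R(a)=\frac{\cosh a-\cos a}{\sinh a+\sin a},\qquad a=\sqrt{\omega/2}.
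\]
Since $R'(a)=2\sinh a\sin a/(\sinh a+\sin a)^2$, it follows that
\begin{equation}
\frac{\partial b}{\partial s}(s,\omega)=\frac{\kappa(s^2\omega)}{\omega^2},\qquad\kappa(\omega)=\Big(\frac{\sinh a-\sin a}{\sinh a+\sin a}\Big)^2 .\label{kappa}
\end{equation}
The function $\kappa$ is positive but not monotone, so $b$ is not convex in $s$.

We claim that $\omega^{-7/8}X(\omega)$ is decreasing. This says that $a^{3/4}R(a)$ is increasing, that is,
\[
\tfrac34(\cosh a-\cos a)(\sinh a+\sin a)+2a\sinh a\sin a>0 .
\]
The inequality is clear for $0<a\le\pi$. For $a>\pi$ we have $\cosh a-1\ge3a$ and $\sinh a-1\ge0.9\sinh a$. The first term is then at least $2.025\,a\sinh a$, and the claim follows.

Define the averaged compliance
\[
F_k(s)=\int_0^\infty A_k(\omega)X(\omega)\,b(s,\omega)\,d\omega,\qquad F_k(0)=0 .
\]
We may differentiate under the integral because $A_k\le1$, $X=O(1+\sqrt\omega)$ and $\kappa=O(\min(\omega^2,1))$. The function $A_k$ is decreasing, and hence so is $N=\omega^{-7/8}XA_k$. We use (\ref{kappa}) and rescale $\omega$ to obtain
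\[
F_k'(s)=s^{1/4}\int_0^\infty N(\omega/s^2)\,\omega^{-9/8}\kappa(\omega)\,d\omega .
\]
The integral is positive and increases with $s$. This is the key fact.

\begin{lemma}\label{convex}
For every $w>0$ and every $k$, the function $s^{-1/4}F_k'(s)$ is positive and increasing. In particular $F_k$ is strictly convex on $[0,\infty)$.
\end{lemma}

Now take any design on the rod. Put $s_j=\xi_{j+1}-\xi_j$ for $0<j<m$, and put $s_0=2\xi_1$ and $s_m=2(m-\xi_m)$. In (\ref{B}) we use $\psi_{s_j}$ between consecutive actuators. On the two end pieces we use halves of $\psi_{s_0}$ and $\psi_{s_m}$. The resulting function is $C^1$, vanishes at the actuators and has zero slope at the ends of the rod. Let $\sum'$ denote a sum over $0\le j\le m$ whose first and last terms are halved. Then $B_0\ge\frac1m\sum'b(s_j,\omega)$, and Lemma \ref{freq} gives
\[
J_0(\mu)-J_0^*\ge\frac1\pi\Big(\frac1m{\sum_j}'F_0(s_j)-F_0(1)\Big).
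\]
We have $\sum'1=\sum's_j=m$. By Lemma \ref{convex} the right side is positive unless every $s_j=1$. In that case the locations are regular and the last part of Lemma \ref{freq} applies. This proves our first theorem.

\begin{theorem}\label{rod}
For every $m\ge1$, every $w>0$ and every design on the rod,
\[
J_0(\mu)\ \ge\ J_0^*(w)=\frac1\pi\int_0^\infty\log\Big(X(\omega)+\frac{\omega^2}w\Big)\frac{d\omega}{\omega^2}.
\]
Equality holds only for $\xi_j=j-\frac12$ and $w_j=w$.
\end{theorem}

\section{Example One}

Consider a rod of length one with initial temperature $1$, unit control weights and total strength $\sum\beta_j^2=M$. Undoing the scaling, we find that the least cost with $m$ actuators is $m^{-2}J_0^*(M/m^4)$. It is attained only at $\xi_j=(2j-1)/(2m)$ and $\beta_j^2=M/m$.

Suppose instead that $m\geq2$ and that two of the actuators must be at the ends, as in the examples of \cite{Kr21}. The bounds of Section 3 depend only on the length and the total strength, so we may scale the rod to length $m-1$ and repeat the argument with its $m-1$ spans. The reference measure is now $\frac12\delta_0+\delta_1+\cdots+\frac12\delta_{m-1}=\sum_ne_{2\pi n}$. So the optimum has equal spacing and half strength at the ends. Its cost equals that of $m-1$ freely placed actuators.

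Thus two equal actuators at the ends cost $J_0^*(M)$, while at $\frac14$ and $\frac34$ they cost $\frac14J_0^*(M/16)$. The second cost is always smaller, and the ratio tends to $4$ as $M\to\infty$. With three actuators, two of them at the ends, the third belongs at the midpoint and the $\beta_j^2$ should be in the ratio $1:2:1$.

\section{Long Waves on the Ring}

In Sections 6 to 8 the letters $c$ and $C$, and the constants in $O(\cdot)$, denote positive absolute constants. They do not depend on $m$, $w$, $k$, $\omega$ or the design. We rotate the regular design so that its points are the integers.

The gaps of a design have lengths $s_j=\xi_{j+1}-\xi_j$, where $\xi_{m+1}=\xi_1+m$. We measure its irregularity by
\[
D=\frac1m\sum_{j=1}^md(s_j),\qquad d(s)=\min\big\{(s-1)^2,\ \tfrac14|s-1|\big\}.
\]
A gap is \emph{good} if $|s_j-1|\le\frac14$ and \emph{bad} otherwise. Put $\epsilon_j=1$ if both gaps at $\xi_j$ are good, and $\epsilon_j=0$ otherwise. A good gap is an \emph{inner} gap if $\epsilon_j=\epsilon_{j+1}=1$ and an \emph{edge} gap otherwise. Every edge gap is next to a bad gap, and a bad gap has $d(s)\ge\frac1{16}$ and $1+s\le36\,d(s)$.

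We use the following summation rule. Suppose that $|\alpha|\le M$, that $r_j\le\alpha(s_j-1)+M(s_j-1)^2$ on the inner gaps, and that $r_j\le M(1+s_j)$ on the others. Then
\begin{equation}
\frac1m\sum_jr_j\le CMD .\label{rule}
\end{equation}
To see this, subtract $\alpha(s_j-1)$ from each $r_j$, which does not change the sum. Then charge each edge gap to a bad neighbor.

Let $|k|$ be small and put $\eta=1/(1+\omega^2)$. We write the trial functions in (\ref{B}) as $\phi=e_k\psi$. If $\psi$ vanishes at both ends of an interval of length at most $162$, then Poincar\'e's inequality on that interval gives
\begin{equation}
\big|\,\|e_k\psi\|_\omega^2-\|\psi\|_\omega^2\,\big|\le C|k|\,\|\psi\|_\omega^2,\qquad\Big|\int\psi\,dx\Big|\le C\eta^{1/2}\|\psi\|_\omega .\label{poin}
\end{equation}
For the regular design the maximizer is unique, so the corresponding $\psi$ has period one. The space of such periodic functions that vanish at the integers does not depend on $k$, and for $k=0$ the maximizer is $\psi_1$. By (\ref{poin}) the maximizer for small $k$ is $\psi_1+\rho$, where on $[0,1]$
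\[
\|\rho\|_\omega\le C|k|\eta^{1/2},\qquad\rho(0)=\rho(1)=0,\qquad\rho'(0)=\rho'(1).
\]

For an arbitrary design we build $\psi$ one gap at a time. On a good gap of length $s$ we put $y=(x-\xi_j)/s$ and take
\[
\psi=\psi_s(sy)+s\,[\epsilon_j(1-y)+\epsilon_{j+1}y]\,\rho(y).
\]
On a bad gap with $s\le162$ we take $\psi_s$. We cut a longer gap into equal pieces of length $t\in[81,162]$ and take $\psi_t$ on each piece. This function vanishes at $\xi_j$ and has slope $\epsilon_j\rho'(0)$ on both sides of it, so it is admissible.

Let $\tilde b(s,\omega)$ and $\tilde F_k(s)$ be the sums of $b$ and $F_k$ over the pieces of a gap, so that $\tilde b=b$ and $\tilde F_k=F_k$ when $s\le162$. By (\ref{poin}), gap $j$ contributes $\tilde b(s_j,\omega)+O(|k|\eta(1+s_j))$ to the functional in (\ref{B}). On the inner gaps the error is a single function $r(s)$ of the length, and $B_k^*=b(1,\omega)+r(1)$.

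In the variable $y$ the function $\psi_s$ solves $\omega^2\psi+s^{-4}\psi''''=1$ in $H_0^2(0,1)$. We differentiate this equation in $s\in[\frac34,\frac54]$. The solution and its first two $s$ derivatives all have $\|\cdot\|_\omega$ norm $O(\eta^{1/2})$. So $b$ and its first two $s$ derivatives are $O(\eta)$. Every term of $r$ contains a factor $k$ or a factor $\rho$, so $r$, $r'$ and $r''$ are $O(|k|\eta)$. Define
\[
\Delta(\omega)=\frac1m\sum_j\big(\tilde b(s_j,\omega)-b(1,\omega)\big).
\]
The rule (\ref{rule}) gives $|\Delta|\le C\eta D$ and $B_k-B_k^*\ge\Delta-C|k|\eta D$. The series for $\Gamma_k$ shows that $X_k=(1+O(|k|))X$. So Lemma \ref{freq} yields
\begin{equation}
J_k(\mu)-J_k^*\ge\frac{e^{-I_k}}\pi\Big(\int_0^\infty A_kX\Delta\,d\omega-C|k|G_kD\Big),\qquad G_k=\int_0^\infty A_kX\eta\,d\omega .\label{long}
\end{equation}

The first integral in (\ref{long}) is the mean over the gaps of
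\begin{equation}
\tilde F_k(s)-F_k(1)-F_k'(1)(s-1).\label{tangent}
\end{equation}
For $s\le162$, Lemma \ref{convex} bounds (\ref{tangent}) below by
\[
F_k'(1)\int_1^s(t^{1/4}-1)\,dt\ \ge\ cF_k'(1)\,d(s).
\]
For $t\ge81$ the same lemma gives $F_k(t)\ge\frac45(t^{5/4}-1)F_k'(1)\ge2tF_k'(1)$, and convexity gives $F_k(1)\le F_k'(1)$. So (\ref{tangent}) is at least $sF_k'(1)$ when $s>162$. Multiples of one fixed trial function show that $b(1,\omega)\ge c\eta$, and hence $F_k'(1)\ge cG_k$. We can therefore fix an absolute $k_0\in(0,\frac14]$ such that
\begin{equation}
J_k(\mu)-J_k^*\ge c\,e^{-I_k}G_kD\qquad\text{for }|k|\le k_0.\label{gain}
\end{equation}

Next we estimate the factors. Put $h=\sqrt{k^4+w}$. We have $1\le X_k\le1+C\Omega$, so
\[
\Psi^*=X_k+\frac\Omega w\le(1+Cw)\frac{\omega^2+h^2}w .
\]
Also $\int\log(\omega^2+h^2)\,d\varpi=2\log(k^2+h)$ and $A_k=wX_k/(\Omega+wX_k)$. It follows that
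\begin{equation}
e^{-I_k}\ge\frac w{4h^2(1+Cw)},\qquad\frac w{\omega^2+h^2}\le A_kX\le\frac{Cw(1+\omega)}{\omega^2+h^2}.\label{factors}
\end{equation}
So for each $w$ the product $e^{-I_k}G_k$ has a positive lower bound on $|k|\le k_0$. Both of its factors are nondecreasing in $w$.

When $h$ is small we need a numerical constant in (\ref{gain}). By (\ref{kappa}), $b(s,\omega)\to s^5/720$ in $C^2[0,162]$ as $\omega\to0$. For all $s\ge0$,
\[
s^5-5s+4=(s-1)^2(s^3+2s^2+3s+4)\ge7.7\,d(s).
\]
This is immediate for $s\ge\frac34$, and it follows by convexity for $s<\frac34$. On a gap longer than $162$ the limit of $720\,\tilde b$ is at least $81^4s$, so the corresponding inequality holds there too. Hence there is an absolute $\omega_0>0$ such that $\Delta(\omega)\ge7D/720$ for $\omega\le\omega_0$. By (\ref{factors}),
\[
\int_0^\infty A_kX\Delta\,d\omega\ge\frac{7wD}{720h}\arctan\frac{\omega_0}h-CwD,\qquad|k|G_k\le\frac{Cw}{\sqrt h}.
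\]
So as $h\to0$ the right side of (\ref{long}) is at least $(\frac7{5760}-o(1))\,w^2h^{-3}D$, where the $o(1)$ depends only on $h$. Since $\frac7{5760}>10^{-3}$, we have proved the following.

\begin{lemma}\label{low}
There are absolute constants $k_0\in(0,\frac14]$ and $h_0>0$, and a positive nondecreasing function $c_1(w)$, such that for $|k|\le k_0$ every design on the ring satisfies
\[
J_k(\mu)-J_k^*\ge c_1(w)D .
\]
If also $h=\sqrt{k^4+w}\le h_0$, then $J_k(\mu)-J_k^*\ge10^{-3}w^2h^{-3}D$.
\end{lemma}

\section{Short Waves on the Ring}

Now let $|k|>k_0$. We bound how much the cost of this mode can fall when the design is irregular. The delicate case is $k$ near a nonzero multiple of $2\pi$, because the regular design aliases such a wave onto a long one. Here we work in the time domain.

Let $g(t)=e^{-k^2t}/(2k^2)$, so that $\|g\|^2=1/(8k^6)$ and $\int_0^\infty g\,dt=1/(2k^4)$. Substituting $p=ge_k+\tilde q$ in (\ref{dual}) gives
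\begin{equation}
J_k(\mu)=\max_{\tilde q}\Big\{\frac1{2k^2}-\frac1mE(\tilde q)-\frac1m\sum_jw_j\big\|g+e^{-ik\xi_j}\tilde q(\xi_j,\cdot)\big\|^2\Big\}.\label{dualk}
\end{equation}
Let $q$ be the maximizer for the regular design. By uniqueness $q(x+1,t)=e^{ik}q(x,t)$. Put $\gamma(t)=q(0,t)$ and let $E_*$ be the part of $E(q)$ that comes from $0\le x\le1$. Then
\[
J_k^*=\frac1{2k^2}-E_*-w\|g+\gamma\|^2 .
\]
This number is nonnegative, and it is the maximum over all real multiples of $q$, including zero. Hence
\begin{equation}
E_*\le\frac1{2k^2},\qquad\tau:=\frac{\|g+\gamma\|}{\|g\|}\le1,\qquad Q:=E_*+w\|\gamma\|^2=-w\re\langle g,\gamma\rangle .\label{facts}
\end{equation}

We transplant $q$ to an arbitrary design. Let $\chi(y)=3y^2-2y^3$. For $|s-1|\le\frac14$ the map $x=y+(s-1)\chi(y)$ takes $[0,1]$ onto $[0,s]$. Its derivative is at least $\frac58$ and equals one at both ends. Define $q^s(x,t)=q(y,t)$. On gap $j$, of length $s$, we measure $x$ from $\xi_j$, write $\chi$ for $\chi(x/s)$, and set
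\begin{align}
e^{-ik\xi_j}\tilde q={}&\big[\epsilon_j(1-\chi)+\epsilon_{j+1}e^{ik(s-1)}\chi\big]\,q^s\nonumber\\
&-(1-\tau)\big[1-\epsilon_j(1-\chi)-\epsilon_{j+1}\chi\big]\,e^{ikx}g .\label{trial}
\end{align}
The first line is absent on bad gaps and the second is absent on inner gaps. Values and slopes match at every $\xi_j$, so $\tilde q$ is admissible. The function $g+e^{-ik\xi_j}\tilde q(\xi_j,\cdot)$ equals $g+\gamma$ if $\epsilon_j=1$ and $\tau g$ if $\epsilon_j=0$. These have the same norm. So the last term in (\ref{dualk}) is the same as for the regular design, whatever the strengths are. If $E_j$ is the part of $E(\tilde q)$ that comes from gap $j$, then
\[
J_k^*-J_k(\mu)\le\frac1m\sum_j(E_j-E_*).
\]

To estimate the $E_j$ define $Y,Z\geq 0$ by
\[
Y^2=E_*+\int_0^\infty\!\!\int_0^1|q_x|^2\,dx\,dt+\int_0^1|q(x,0)|^2dx+\frac{(1-\tau)^2}{k^2},\qquad Z^2=Y^2+\|\gamma\|^2 .
\]
In this paragraph $E$ is taken over one good gap and $E(\cdot,\cdot)$ is its sesquilinear form. We change variables to $y$. The energy $E(q^s)$ involves only derivatives of $q$, so it and its first two $s$ derivatives are $O(Y^2)$. The cross term $E(q^s,\chi q^s)$ and its $s$ derivative are $O(YZ)$. By Poincar\'e's inequality $q^s-\gamma$ is $O(Y)$ in $L^2(dx\,dt)$, and so $(\chi q^s)_{xx}=\gamma\chi_{xx}+O(Y)$. Since $\int_0^s\chi_{xx}^2\,dx=12/s^3\le29$, we get
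\[
E(\chi q^s),\ E((1-\chi)q^s)\ \le\ 29\|\gamma\|^2+CYZ .
\]

On an inner gap, (\ref{trial}) equals $q^s+(e^{ik(s-1)}-1)\chi q^s$. We expand about $s=1$ and use $|k|>k_0$. This gives
\[
E_j-E_*\le\alpha(s-1)+k^2\big(29\|\gamma\|^2+CYZ\big)(s-1)^2 ,
\]
where $\alpha$ does not depend on $j$ and $|\alpha|\le Ck^2YZ$. On the other gaps the second line of (\ref{trial}) has energy at most $C(1+s)(1-\tau)^2/k^2$. So $E_j\le29\|\gamma\|^2+CYZ$ on an edge gap and $E_j\le C(1+s)Y^2$ on a bad gap. The number of edge gaps is at most $32$ times the sum of $d(s_j)$ over the bad gaps. We sum the terms containing $29\|\gamma\|^2$ directly and apply (\ref{rule}) to the rest:
\begin{equation}
J_k^*-J_k(\mu)\le\big(29\max(k^2,32)\|\gamma\|^2+Ck^2YZ\big)D .\label{loss}
\end{equation}

First we bound (\ref{loss}) for arbitrary $w$. By (\ref{facts}), $\|\gamma\|\le2\|g\|$. Since $|q(0,t)|=|q(1,t)|=|\gamma(t)|$, the squared norms of $q$ and $q_x$ on $[0,1]\times[0,\infty)$ are at most $C(E_*+\|\gamma\|^2)$. The same bound holds for $\int_0^1|q(x,0)|^2dx\le2\|q\|\,\|q_t\|$. Thus $Z^2\le C/k^2$, and the right side of (\ref{loss}) is at most $CD$.

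Now let $w\le1$. Choose $\theta\in(-\pi,\pi]$ with $k-\theta\in2\pi\mathbb Z$, and put $h=\sqrt{\theta^4+w}\le10$. We expand $q=\sum_nq_n(t)e^{i(\theta+2\pi n)x}$. Then
\[
\sum_n\|q_n'\|^2+(\theta+2\pi n)^4\|q_n\|^2\le E_*,\qquad\sup_t|q_n|^2\le2\|q_n\|\,\|q_n'\| .
\]
By the Cauchy-Schwarz inequality, both the $L^2$ norm and the supremum of $\gamma-q_0=\sum_{n\ne0}q_n$ are at most $C\sqrt{E_*}$. Since $\sqrt w\le h$, this implies
\[
\|q_0'\|^2+h^2\|q_0\|^2\le E_*+w\|q_0\|^2\le(1+Ch)Q .
\]
Therefore
\[
\sup_t|\gamma|^2\le(1+C\sqrt h)\frac Qh,\qquad\|\gamma\|^2\le(1+Ch)\frac Q{h^2}.
\]
By (\ref{facts}), $Q\le w\sup|\gamma|/(2k^4)$. We conclude that
\[
Q\le(1+C\sqrt h)\frac{w^2}{4k^8h},\qquad\|\gamma\|^2\le(1+C\sqrt h)\frac{w^2}{4k^8h^3}.
\]
The same expansion and $\theta^2\le h$ bound the first three terms of $Y^2$ by $CQ/h$. For the last term we use (\ref{facts}) again:
\[
1-\tau\le1-\tau^2\le\frac{2Q}{w\|g\|^2}\le\frac{Cw}{k^2h}.
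\]
Hence $Y^2\le Cw^2k^{-6}h^{-2}$ and $Z^2\le Cw^2k^{-6}h^{-3}$. We insert these estimates in (\ref{loss}) and obtain the following.

\begin{lemma}\label{high}
There is an absolute constant $C_1$ such that for $|k|>k_0$ every design on the ring satisfies $J_k^*-J_k(\mu)\le C_1D$. If $w\le1$, then with $\theta$ and $h$ as above,
\[
J_k^*-J_k(\mu)\le\frac{w^2}{h^3}\Big(\frac{29\max(k^2,32)}{4k^8}+\frac{C\sqrt h}{k^4}\Big)D .
\]
\end{lemma}

\section{Optimal Actuators on the Ring}

Let the initial temperature be a stationary random field with covariance $W$. We write $W_n$ for the eigenvalue of $W$ on $e_{2\pi n/m}$, and we assume that
\begin{equation}
W_{-n}=W_n,\qquad W_0\ge W_1\ge\cdots\ge0,\qquad W_0>0 .\label{W}
\end{equation}
White noise is the case $W_n=1$. The expected optimal cost is
\[
\tr(WP)=\sum_nW_nJ_{2\pi n/m}(\mu).
\]
It is finite because $J_k\le1/(2k^2)$.

Suppose first that $w$ is small. We group the wave numbers into the $m$ classes $\theta+2\pi\mathbb Z$ with $\theta\in(-\pi,\pi]$. The number $h=\sqrt{\theta^4+w}$ is common to a class, and $\theta$ has the largest weight in its class. If $|\theta|\le k_0$ then $|\theta+2\pi n|\ge6|n|$. By Lemma \ref{high}, the bounds on the fall in cost for the other members of such a class add up to at most
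\[
\Big(\frac{29}4\sum_{n\ne0}(6n)^{-6}+C\sqrt h\Big)\frac{w^2}{h^3}D\ \le\ \big(3.2\cdot10^{-4}+C\sqrt h\big)\frac{w^2}{h^3}D .
\]
By Lemma \ref{low}, the cost of $\theta$ itself rises by at least $10^{-3}w^2h^{-3}D$ if $h\le h_0$. So we can fix an absolute $h_1\le\min(h_0,k_0^2)$ with the following property. Each class with $h\le h_1$ contributes to $\tr(WP)-\tr(WP^*)$ at least $5\cdot10^{-4}w^2h^{-3}D$ times the weight of $\theta$. By the same two lemmas, each class with $h>h_1$ contributes at least $-Cw^2D$ times the weight of $\theta$.

Assume that $2w\le h_1^2$. The classes with $|\theta|\le w^{1/4}$ have $h\le\sqrt{2w}\le h_1$, and there are at least $mw^{1/4}/(2\pi)$ of them. Let $\Sigma\ge W_0$ be the sum of the weights of these $\theta$. By (\ref{W}), every weight in a class with $h>h_1$ is at most $2\pi\Sigma/(mw^{1/4})$. Adding up the classes gives
\[
\tr(WP)-\tr(WP^*)\ge\big(cw^{1/2}-Cw^{7/4}\big)\Sigma D .
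\]
There is an absolute $w_0>0$ such that the coefficient of $D$ is positive for all $w\le w_0$.

Now suppose that $w>w_0$. Choose $c_0>0$ smaller than each of $w_0$, $k_0/(2\pi)$ and $c_1(w_0)/C_1$. The first parts of Lemmas \ref{low} and \ref{high} give
\[
\tr(WP)-\tr(WP^*)\ge\Big(c_1(w_0)\sum_{|n|\le c_0m}W_n-C_1\sum_{|n|>c_0m}W_n\Big)D .
\]
The coefficient of $D$ is positive under condition (ii) below.

In both cases every design with $D>0$ is strictly worse than the regular one. If $D=0$ the points are equally spaced, and Lemma \ref{freq} shows that unequal strengths are strictly worse. This proves our second theorem.

\begin{theorem}\label{ring}
There is an absolute constant $c_0>0$ with the following property. Let $m\ge1$ and $w>0$, and let $W$ satisfy (\ref{W}). Assume that
\[
\text{\rm(i)}\quad w\le c_0\qquad\text{or}\qquad\text{\rm(ii)}\quad\sum_{|n|>c_0m}W_n\le c_0\sum_{|n|\le c_0m}W_n .
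\]
Then every design on the ring satisfies $\tr(WP)\ge\tr(WP^*)$. Equality holds only for the rotations of the regular design.
\end{theorem}

For a fixed spectrum with $\sum W_n<\infty$, condition (ii) holds for all large $m$. The threshold does not depend on the strength, so it covers arbitrarily cheap control.

\section{Optimal Sensors for the Kalman Filter}

Consider the uncontrolled ring with zero initial temperature,
\[
dz=z_{xx}\,dt+dV,\qquad dy_j=\sqrt{w_j}\,z(\xi_j,t)\,dt+dv_j .
\]
Here $dV$ is space-time white noise and the $v_j$ are standard Wiener processes, all independent. The design $\mu$ now describes the locations and precisions of the sensors. Suppose that a ring has length $\Lambda$ and driving noise $\sigma\,dV$, and that its sensors read $z(\xi_j,t)$ plus white noise of intensity $r_j$. After rescaling it has $w_j=(\Lambda/m)^3\sigma^2/r_j$.

As in \cite{Kr21}, we turn filtering into a family of LQR problems. We estimate $\langle f,z(\cdot,T)\rangle$, for real $f$, by $-\sum_j\int_0^Tu_j(T-t)\,dy_j(t)$. Let $\varphi$ be the solution of (\ref{dyn}) with initial value $f$ and control $u$. The error of the estimate is
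\[
\int_0^T\langle\varphi(\cdot,T-t),dV(t)\rangle+\sum_j\int_0^Tu_j(T-t)\,dv_j(t),
\]
and its variance is $\int_0^T\|\varphi\|^2+|u|^2\,dt$. All the variables are Gaussian, so the minimum over $u$ is the error variance of the conditional mean $\hat z$.

This minimum increases with $T$ and is at most $\langle f,Pf\rangle$. A weak limit of the minimizers is an infinite horizon control whose cost is at most the limiting value, so that value is $\langle f,Pf\rangle$. We sum over an orthonormal basis and find that $\mathbb E\|z-\hat z\|^2$ increases to $\tr P$. Theorem \ref{ring} with $W_n=1$ gives the following.

\begin{corollary}\label{kf}
Consider $m$ point sensors of total precision $mw$ on a ring driven by space-time white noise, and assume that $w\le c_0$. The steady state mean square error of the Kalman filter is minimal if and only if the sensors are equally spaced and equally precise.
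\end{corollary}

For identical sensors with noise intensity $r$ the hypothesis reads $m^3\ge\Lambda^3\sigma^2/(c_0r)$.

\section{Example Two}

We return to the rod and take the LQG model of \cite{Kr21}. A scalar white noise $\sigma\dot v(t)$, with $\sigma>0$, is added to (\ref{dyn}) uniformly in $x$. There are finitely many measurements $dy_i=C_iz(\zeta_i,t)\,dt+D_i\,dv_i$, where in this section $C_i,D_i>0$ are the sensor coefficients. The noises are independent and the initial state is known. We minimize
\[
\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\|z\|^2+|u|^2\,dt
\]
over causal output feedbacks for which the closed loop is well posed.

The state is a known function of the past controls plus $\sigma v(t)$. So the estimation error is constant in $x$ and is governed by a scalar Kalman filter. Its variance tends to $\varsigma=\sigma(\sum_iC_i^2/D_i^2)^{-1/2}$, which is the constant found in \cite{Kr21}.

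It\^o's formula adds $\sigma^2\langle1,P1\rangle$ to the expectation of the right side of (\ref{square}). The square in (\ref{square}) has least expectation when $u_j=-\sqrt{w_j}(P\hat z)(\xi_j)$, and this feedback keeps $\mathbb E\|z\|^2$ bounded. The expectation of the square then tends to $\varsigma\int|P1|^2d\mu$, which equals $\varsigma m$ by (\ref{ric}) with $f=f_1=1$. For any feedback of finite average cost, $\mathbb E\langle z,Pz\rangle$ is bounded along a sequence of times tending to infinity. Hence the optimal average cost is $m(\sigma^2J_0(\mu)+\varsigma)$, and Theorem \ref{rod} applies.

\begin{corollary}\label{lqg}
For the rod with spatially uniform driving noise, the regular actuator design is the unique minimizer of the LQG cost. This holds for every $m$, every $w$, all positive noise levels and all sensor locations. The minimum is $m(\sigma^2J_0^*(w)+\varsigma)$.
\end{corollary}

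\section{Conclusion}

We have found the globally optimal point actuators for the rod under a uniform disturbance, for every number of actuators and every strength. On the ring we have found the optimal actuators under either hypothesis of Theorem \ref{ring}, and the optimal sensors for white noise under the first. The main step is the convexity of the frequency averaged compliance in Lemma \ref{convex}.

We expect the regular design to be optimal on the ring for white noise at every strength, but our estimate for the short waves is too crude to show this when $w$ is large. Nonuniform disturbances on the rod, and the joint placement of actuators and sensors under space-time white noise, are not treated here.

\end{document}
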